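\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Size-Noise Tradeoffs for ReLU Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a ReLU network with $L$ layers of width $W$ can turn $n$-dimensional noise into a $d$-dimensional distribution.
Firstly, for uniform noise and a uniform target, we show that the optimal Wasserstein error has order $W^{-nL/(d-n)}$ for every fixed $n<d$ and $L$. Bailey and Telgarsky attained this exponent only under divisibility conditions; when $d=n+1$, we improve their exponent from $L$ to $nL$.
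Secondly, when the noise distribution may be chosen, we also find the base of the exponential decay in depth: the optimal error has order $((1+o(1))W^n/n!)^{-L/(d-n)}$. The proof determines the maximum number of affine pieces of a wide deep network, including the leading constant.
Lastly, for arbitrary targets on the cube, we improve the known rate $(W^2L)^{-1/d}$ to $(W^2L^2\log W)^{-1/d}$, which is optimal when the depth is at most polynomial in the width.
\end{abstract}

\section{Introduction}

This paper is about what a generative network can represent when it has fewer inputs than outputs. Such a network must fold a low-dimensional noise space until it nearly fills a high-dimensional one. It has three resources for doing so: width, depth, and noise. What is the exchange rate between them?

The question was raised by \citet{BT}, and we work in their setting: fully connected ReLU networks with unrestricted weights, with error measured as follows.

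\begin{definition}
The \emph{Wasserstein distance} $\cW(\mu,\nu)$ between distributions on $\R^d$ is the infimum of $\mathbb{E}|X-Y|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$, where $|\cdot|$ is the Euclidean norm.
\end{definition}

Their main result concerns the best error $\eps$ with which $N$ nodes in $L$ layers can map the uniform distribution on $[0,1]^n$ to that on $[0,1]^d$. It states that
\begin{equation}\label{eq:BT}
c_{n,d}\left(e\frac{N}{nL}+e\right)^{-\frac{nL}{d-n}}
\le\eps\le
\sqrt d\left\lfloor\frac{N-dL}{nL}\right\rfloor^{-\left\lfloor L/\lceil (d-n)/n\rceil\right\rfloor}.
\end{equation}
The two exponents agree only when $n$ divides $d$ and $(d-n)/n$ divides $L$. In particular, the exponent on the right stops improving with $n$ once $n\ge d/2$, and it is zero for shallow networks. The bases also differ, by a factor that compounds with depth.

We give three improvements, one per section. Write $W=N/L$ for the average width.
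\begin{description}
\item[Section \ref{sec:uniform}: Uniform noise and a uniform target.]\hfill\\
We attain the exponent $nL/(d-n)$ for all $n<d$ and all $L$, with the same base as the upper bound in \eqref{eq:BT}. When $nL\ge d-n$, this determines the number of nodes needed for a small error up to a universal constant.

\item[Section \ref{sec:best}: The best noise and a uniform target.]\hfill\\
We show that the optimal error over all noise distributions on $\R^n$ has order $((1+o(1))W^n/n!)^{-L/(d-n)}$, where $o(1)\to0$ as $W\to\infty$, uniformly in $L$. For $n\ge2$ this beats coordinatewise tent maps by a factor exponential in the depth.

\item[Section \ref{sec:all}: Arbitrary targets.]\hfill\\
We approximate every distribution on $[0,1]^d$ to within $O((W^2L^2\log W)^{-1/d})$ using one uniform input. When $L\le W^{O(1)}$, no noise of dimension up to $WL$ gives a better worst-case rate at width $W$.
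\end{description}

Two of the ingredients may be useful elsewhere.
\begin{description}
\item[Splicing lemma.]\hfill\\
Digits of several inputs can be combined into one output without being extracted. As a result, $n$ parallel tent maps of depth $L$ do the work of one tent map of depth $nL$.

\item[Exact asymptotic count of affine pieces.]\hfill\\
For fixed $n$ and $L$, the maximum number of affine pieces of a network with $n$ inputs and widths $n_1,\dots,n_L$ is $(1+o(1))\prod_l n_l^n/n!$ as the widths grow.
\end{description}

The main text explains the constructions, and the appendix contains the full proofs.

\subsection{Related Work}

The construction of \citet{BT} is built from the iterated tent maps of \citet{MPCB} and \citet{Tel}, and so is ours in Section \ref{sec:uniform}. Subsequent work enlarged the class of targets. \citet{PMB,PEB} and \citet{MTY} treated histograms and the distributions they approximate. \citet{YLW} proved the rate $(W^2L)^{-1/d}$ for every target with enough moments, which is the best general bound in width and depth that we know of. To our knowledge the gaps in \eqref{eq:BT} have remained open.

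Recently, \citet{HPWL} found the optimal worst-case rate $t^{-1/d}$ for a single fixed-width layer iterated $t$ times. They store cell masses in a unary code, and they prove their lower bound by testing a packing of targets on a common random sample and counting sign patterns. Section \ref{sec:all} uses both ideas for feedforward networks. It also uses bit extraction \citep{BMM,BHLM}, which gives analogous rates for function approximation \citep{Yar,SYZ,Nag}.

The number of affine pieces of a network is at most
\begin{equation}\label{eq:pieces}
\prod_{l=1}^L\sum_{j=0}^n\binom{n_l}{j}\le\prod_{l=1}^L\frac{(n_l+n)^n}{n!};
\end{equation}
see \citet{STR}, \citet{ZNL} and \citet{BT}. For wide networks, the best lower bound we know of is
$\prod_{l<L}(\lfloor n_l/n\rfloor+1)^n\sum_{j\le n}\binom{n_L}{j}$, due to \citet{STR} and refining \citet{MPCB}; see also the survey of \citet{HMST}. It is tight for $n=1$, but in general it falls short of \eqref{eq:pieces} by about $(n^n/n!)^{L-1}$. Section \ref{sec:best} removes this factor.

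\subsection{Notation for Neural Networks}

Let $\sigma(x)=\max\{x,0\}$, applied coordinatewise. A network with $L$ layers is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ from $\R^n$ to $\R^d$, with each $A_l$ affine. Layer $l$ has $n_l$ ReLU nodes, and $N=n_1+\dots+n_L$. Thus $L$ counts ReLU layers. The proofs of \citet{BT} count layers in this way, and we read \eqref{eq:BT} accordingly.

We write $f\#\mu$ for the law of $f(X)$ when $X\sim\mu$, and $U_n$ for the uniform distribution on $[0,1]^n$. We put $[a]=\{0,\dots,a-1\}$, let $\{s\}$ be the fractional part of $s$, and abbreviate
\[ m:=d-n. \]
Let $\tau(s)$ be the distance from $s$ to the nearest even integer, so that $\tau(kx)$ is the $k$-piece tent map on $[0,1]$. For integers $a$ we have $\tau(a\tau(s))=\tau(as)$.

A quantity is \emph{available from} a layer if it is an affine function of that layer's outputs; the input counts as layer $0$. A nonnegative quantity can be carried forward with one node per layer. If $s\in[0,A]$ is available, with $A$ an integer, then the $A$ nodes $\sigma(s-j)$, $j\in[A]$, make available every continuous function of $s$ that is affine between consecutive integers. We call them the \emph{grid nodes} of $s$.

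\section{Increasing the Dimensionality of Uniform Noise}\label{sec:uniform}

If a network has $99$ inputs and $100$ outputs, can all $99$ inputs help to produce the one missing dimension? The construction behind \eqref{eq:BT} assigns each output to a single input, so only one of them does. We show that all of them can.

\subsection{Constructions for the Uniform Hypercube}

The idea is visible for $n=2$, $d=3$ and one layer. For a positive integer $h$, consider
\[
f(x_1,x_2)=\bigl(\tau(2hx_1),\ \tau(2hx_2),\ \tau(2(x_1+x_2/h))\bigr).
\]
Write $x_i=(j_i+w_i)/h$ with $j_i\in[h]$ and $w_i\in[0,1)$. The first two outputs depend only on $w_1$ and $w_2$. Given these,
\[
x_1+\frac{x_2}{h}=\frac{hj_1+j_2}{h^2}+\text{constant}
\]
is uniform on $h^2$ equally spaced points modulo $1$. The constant merely rotates these points, so the network does not need to remove it. Hence $O(h)$ nodes give error $O(h^{-2})$, where \eqref{eq:BT} gives $O(h^{-1})$.

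In general, $L$ layers of tent maps consume $L$ digits from each of $n$ inputs. We place these $nL$ digits in a row, cut the row into $m$ equal blocks, and give one block to each extra output. A block that spans several inputs is spliced as above.

\begin{theorem}\label{thm:uniform}
Let $1\le n<d$ and $L\ge1$, and suppose $k:=\lfloor (N-dL)/(nL)\rfloor\ge7$. There is a network $f:[0,1]^n\to[0,1]^d$ with $L$ layers, each of width at most $N/L$, such that
\[
\cW(f\#U_n,U_d)\le 8\sqrt m\;10^{n/m}\;k^{-nL/m}.
\]
\end{theorem}

The coupling in the proof moves every point by at most this amount, so the bound holds for Wasserstein distances of all orders.

\subsection{Lower Bounds for the Uniform Hypercube}

Together with \eqref{eq:BT}, Theorem \ref{thm:uniform} shows that the optimal error is $\Theta(N^{-nL/(d-n)})$ for all fixed $n<d$ and $L$. To compare the bounds as the dimensions vary, we need a better constant in the lower bound. We get one by adding the cube slicing theorem of \citet{Ball} to the volume argument of \citet{BT}.

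\begin{theorem}\label{thm:lower}
Let $1\le n<d$. For every distribution $\mu$ on $\R^n$ and every network $f$ with $L$ layers and at most $WL$ nodes,
\[
\cW(f\#\mu,U_d)\ge\frac{\sqrt m}{6}\left(\frac{(W+n)^n}{n!}\right)^{-L/m}.
\]
\end{theorem}

\begin{corollary}
Suppose $nL\ge m$ and $0<\eps\le\sqrt m$, and put $\Lambda=(\sqrt m/\eps)^{m/(nL)}$. The least number $N^*$ of nodes in an $L$-layer network with $\cW(f\#U_n,U_d)\le\eps$ satisfies
\[
nL\left(\frac{\Lambda}{17}-1\right)\le N^*\le 81\,nL\Lambda+dL.
\]
\end{corollary}

\begin{proof}
For the upper bound, take $k=\lceil80\Lambda\rceil$ in Theorem \ref{thm:uniform}. For the lower bound, Theorem \ref{thm:lower} and $n!\ge(n/e)^n$ give $e(W+n)/n\ge\Lambda/6$, and $6e<17$.
\end{proof}

\section{Choosing the Noise Distribution}\label{sec:best}

Each layer contributes about $(W/n)^n$ in Theorem \ref{thm:uniform}, but about $W^n/n!$ in Theorem \ref{thm:lower}. Is the second number an artifact of the count \eqref{eq:pieces}? We show that it is attained, first as a number of pieces and then as a rate of approximation.

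\subsection{The Number of Affine Pieces}

A layer of tent maps uses $n$ families of parallel hyperplanes. Parallel hyperplanes never meet, and this is where the factor $n^n/n!$ is lost. With $t\gg n$ families, almost every $n$ hyperplanes meet. The difficulty is to fold the resulting cells onto one another, so that the next layer can cut all of them.

We confine each family to a thin slab, and place on it a sawtooth that vanishes outside the slab. Generic thin slabs overlap at most $n$ at a time. Wherever $n$ of them cross, the other sawtooths are zero, and the layer acts as an ordinary product of tent maps. There are $\binom tn$ such crossings, and they share the same nodes.

\begin{theorem}\label{thm:pieces}
Let $t\ge n$ be an integer and let $n_1,\dots,n_L\ge4t$. Some network $\R^n\to\R$ with these widths agrees, on nonempty open sets, with at least
\[
\prod_{l=1}^L\binom tn\left(\left\lfloor\frac{n_l}{t}\right\rfloor-3\right)^n
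\]
distinct affine functions. Hence, for fixed $n$ and $L$, the maximum number of affine pieces is $(1+o(1))\prod_l n_l^n/n!$ as $\min_l n_l\to\infty$.
\end{theorem}

For example, take $n=2$, width $1000$ and $t=20$. Each added layer multiplies our count by $419710$. The corresponding factor is $251001$ in the construction of \citet{STR}, and $500501$ on the left side of \eqref{eq:pieces}.

\subsection{Approximation with the Best Noise}

To fill space, the pieces must also be spread evenly through the cube. We add a few nodes that label each piece with its own point of an $m$-dimensional grid, and we place the noise on these pieces.

\begin{theorem}\label{thm:best}
Let $1\le n<d$ and $0<\eta<1$. There is $W_0=W_0(n,d,\eta)$ with the following property. For all $W\ge W_0$ and $L\ge1$, there are an absolutely continuous distribution $\mu$ on $\R^n$ and a network $f$ with $L$ layers of width at most $W$ such that
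\[
\cW(f\#\mu,U_d)\le\sqrt{\frac m{12}}\;e^{n/m}\left((1-\eta)\frac{W^n}{n!}\right)^{-L/m}.
\]
\end{theorem}

So both the exponent and the base of Theorem \ref{thm:lower} are optimal. At any fixed depth, the two bounds are within a factor $\sqrt3\,e^{n/m}+o(1)$ as $W\to\infty$, and $\sqrt3\,e^{n/m}<5$ whenever $d\ge2n$. The noise here is a mixture of uniform distributions on small parallelepipeds, and it depends on $W$ and $L$.

\section{From One Target to All Targets}\label{sec:all}

The uniform target takes no memory to describe. What happens when the network must also store its target? In this section $d\ge2$, and $W$ bounds the width of every layer.

The construction of \citet{YLW} stores a constant number of atoms per weight. However, a distribution is determined to accuracy $O(T^{-1/d})$ by a word of $2T$ bits, and a network can read about $L\log W$ bits out of a single weight. We show that drawing a sample requires reading only one stretch of the word of that length.

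\begin{theorem}\label{thm:all}
There is $C=C(d)$ such that, for all $W,L\ge C$ and every distribution $\nu$ on $[0,1]^d$, some network $f:\R\to[0,1]^d$ with $L$ layers of width at most $W$ satisfies
\[
\cW(f\#U_1,\nu)\le C\,(W^2L^2\log W)^{-1/d}.
\]
\end{theorem}

\begin{theorem}\label{thm:alllower}
There is $c=c(d)>0$ with the following property. Let $W\ge2$, $L\ge1$ and $n\le WL$, and let $\mu$ be any distribution on $\R^n$. Then some distribution $\nu$ on $[0,1]^d$ satisfies
\[
\cW(f\#\mu,\nu)\ge c\,(W^2L^2\log(WL))^{-1/d}
\]
for every network $f$ with $L$ layers of width at most $W$.
\end{theorem}

The bounds match when $L\le W^{O(1)}$. In that range, richer noise does not improve the worst-case rate, in contrast with the previous two sections.

\section{Conclusions and Future Work}

For a uniform target, the optimal exponent is $nL/(d-n)$ in every dimension and at every depth, and with the best noise each layer contributes a factor of about $W^n/n!$. One question we leave open is the corresponding factor for \emph{uniform} noise when $n\ge2$. Our results place it asymptotically between $(W/n)^n$ and $W^n/n!$. By Theorem \ref{thm:best}, a proof that it is smaller than $W^n/n!$ must use the uniformity of the noise.

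A second question is whether $\log W$ or $\log(WL)$ is correct in Section \ref{sec:all} for extremely deep networks. The same gap is open for function approximation \citep{Nag}. Finally, the networks of Theorems \ref{thm:best} and \ref{thm:all} use large or very precise weights, and it would be useful to know how much of the gain survives at limited precision.

\appendix
\section{Omitted proofs}

\subsection{Proof of Theorem \ref{thm:uniform}}

We first analyze a family of space-filling maps, and then realize one of them as a network.

\begin{definition}
A \emph{schedule} consists of indices $1\le p_1\le r_1\le p_2\le r_2\le\dots\le p_m\le r_m\le n$ and positive integers $A_{ib}$, for $1\le i\le n$ and $1\le b\le m$, with $A_{ib}=1$ unless $p_b\le i\le r_b$. We put
\[
D_{ib}=\prod_{b'<b}A_{ib'},\qquad K_i=D_{i,m+1},\qquad P_{ib}=\prod_{i'\le i}A_{i'b},\qquad R_b=P_{nb}.
\]
\end{definition}

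Here $A_{ib}$ is the base of the digit that input $i$ gives to extra output $b$. The ordering of the indices implies
\begin{equation}\label{eq:order}
D_{ib}=1\ \text{ for } i>p_b,\qquad D_{i,b+1}=K_i\ \text{ for } i<r_b.
\end{equation}

\begin{lemma}[Splicing]\label{lem:splice}
Fix a schedule and, for each $b$, a positive divisor $E_b$ of $D_{p_bb}$. Define $f=(y_1,\dots,y_n,z_1,\dots,z_m)$ by $y_i=\tau(2K_ix_i)$ and, writing $p=p_b$ and $r=r_b$,
\[
z_b=\begin{cases}\tau(D_{pb}x_p)&\text{if }p=r,\\ \tau(2\xi_b)&\text{if }p<r,\end{cases}
\qquad
\xi_b=\frac{D_{pb}}{E_b}\,\tau(E_bx_p)+\sum_{i=p+1}^r\frac{x_i}{P_{i-1,b}}.
\]
Then $f\#U_n$ and $U_d$ can be coupled at distance at most $2\sqrt m/\min_bR_b$ almost surely.
\end{lemma}

\begin{proof}
Let $x$ be uniform on $[0,1)^n$. Expand each coordinate in mixed radix, defining $j_{ib}\in[A_{ib}]$ and $w_i$ by
\begin{equation}\label{eq:digits}
\{D_{ib}x_i\}=\frac{j_{ib}+\{D_{i,b+1}x_i\}}{A_{ib}},\qquad w_i=\{K_ix_i\}.
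\end{equation}
All the $j_{ib}$ and $w_i$ are independent and uniform on their ranges. Let $\theta_1,\dots,\theta_m$ be further independent uniform variables on $[0,1]$. Let $\cF_b$ be the $\sigma$-field generated by all the $w_i$ and by all the $j_{ib'}$ and $\theta_{b'}$ with $b'<b$.

The outputs $y_i=\tau(2w_i)$ are independent, uniform and $\cF_1$-measurable. For each $b$ we will find an $\cF_{b+1}$-measurable $z_b^*$ that is uniform on $[0,1]$ given $\cF_b$, with $|z_b-z_b^*|\le2/R_b$. Then $(y,z^*)\sim U_d$, which proves the lemma. We will use that $\lfloor D_{pb}x_p\rfloor$ is $\cF_b$-measurable, being a function of the $j_{pb'}$ with $b'<b$.

Suppose $p=r$, so that $A_{pb}=R_b$. By \eqref{eq:digits},
\[
z_b=\tau\left(\lfloor D_{pb}x_p\rfloor+\frac{j_{pb}+\{D_{p,b+1}x_p\}}{R_b}\right).
\]
Define $z_b^*$ by replacing $\{D_{p,b+1}x_p\}$ with $\theta_b$. Given $\cF_b$, the new argument of $\tau$ is uniform between two consecutive integers, so $z_b^*$ is uniform. Since $\tau$ is $1$-Lipschitz, $|z_b-z_b^*|\le1/R_b$.

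Suppose $p<r$. The sign $\kappa=(-1)^{\lfloor E_bx_p\rfloor}$ is $\cF_b$-measurable, because $E_b$ divides $D_{pb}$. Since $\tau(E_bx_p)\equiv\kappa E_bx_p\pmod 1$, the first term of $\xi_b$ is congruent to $\kappa\{D_{pb}x_p\}$. By \eqref{eq:order} and \eqref{eq:digits}, modulo $1$ we have
\[
\xi_b\equiv
\left(\frac{\kappa j_{pb}}{P_{pb}}+\sum_{i=p+1}^r\frac{j_{ib}}{P_{ib}}\right)
+\left(\frac{\kappa w_p}{P_{pb}}+\sum_{i=p+1}^{r-1}\frac{w_i}{P_{ib}}\right)
+\frac{\{D_{r,b+1}x_r\}}{R_b}.
\]
Condition on $\cF_b$. The second bracket is then constant. As $\kappa j_{pb}$ is uniform modulo $A_{pb}=P_{pb}$, the first bracket is uniform on the multiples of $1/R_b$ modulo $1$. Replacing the last numerator with $\theta_b$ therefore gives a variable $\xi_b^*$ that is uniform modulo $1$. The map $s\mapsto\tau(2s)$ is $1$-periodic and $2$-Lipschitz, and it preserves $U_1$. So $z_b^*=\tau(2\xi_b^*)$ has the required properties.
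\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $h=\lfloor(k-3)/4\rfloor$ and $K=k^{L-1}h$. Since $k\ge7$, we have $h\ge k/10$, so it suffices to achieve error $8\sqrt m\,K^{-n/m}$. If $K=1$, the map $x\mapsto(x,0)$ does this. Assume $K\ge2$.

\emph{The schedule.} Partition $[0,n\log K)$ into consecutive half-open intervals $I_{il}$, for $1\le i\le n$ and $1\le l\le L$, in lexicographic order. Give $I_{il}$ length $\log k$ if $l<L$ and length $\log h$ if $l=L$. Partition the same interval into $m$ consecutive half-open blocks $B_1,\dots,B_m$ of equal length. Let $p_b$ and $r_b$ be the first and last $i$ for which some $I_{il}$ meets $B_b$, and set
\[
a_{ilb}=\left\lfloor e^{|I_{il}\cap B_b|}\right\rfloor,\qquad
A_{ib}=\prod_l a_{ilb},\qquad k_{il}=\prod_b a_{ilb}.
\]
This is a schedule, with $K_i=\prod_lk_{il}$, $k_{il}\le k$ and $k_{iL}\le h$. For a given block, the floor has an effect only on intervals that the block covers partially. There are at most two of these, and each loses a factor of at most $2$. Hence $R_b\ge K^{n/m}/4$, and Lemma \ref{lem:splice} gives the desired error. It remains to compute its map $f$.

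\emph{The tent maps.} Put $u_{i0}=x_i$ and $u_{il}=\tau(k_{il}u_{i,l-1})=\tau(k_{i1}\cdots k_{il}x_i)$. In each layer $l<L$ place the grid nodes of $k_{il}u_{i,l-1}$, which make $u_{il}$ available. In layer $L$ place the grid nodes of $2k_{iL}u_{i,L-1}$, which make $y_i$ available.

\emph{The extra outputs.} Fix $b$, and let $I_{pl}$ contain the left endpoint of $B_b$, so that $p=p_b$. Then
\[
D_{pb}=k_{p1}\cdots k_{p,l-1}\,a,\qquad\text{where } a=\prod_{b'<b}a_{plb'}\text{ divides }k_{pl}.
\]
So $\tau(D_{pb}x_p)=\tau(au_{p,l-1})$ is available from the grid nodes already in layer $l$. If $p_b=r_b$, this is $z_b$, and we carry it forward.

If $p_b<r_b$, we carry $c_b=\sum_{i=p+1}^{r_b}x_i/P_{i-1,b}$ forward from the input. Since $A_{ib}=K\ge2$ for $p<i<r_b$, we have $0\le c_b\le2$. When $l<L$, take $E_b=D_{pb}$ and add $\tau(D_{pb}x_p)$ to the carried value after layer $l$, obtaining $\xi_b\in[0,3]$. When $l=L$, take $E_b=D_{pb}/a$, so that $\xi_b=au_{p,L-1}+c_b$ with $a\le h$. In both cases $\xi_b\in[0,h+2]$ is available from layer $L-1$. The $2h+4$ grid nodes of $2\xi_b$, placed in layer $L$, then give $z_b$.

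\emph{The width.} Each layer $l<L$ has at most $nk+m$ nodes. At most $n-1$ blocks have $p_b<r_b$, so layer $L$ has at most
\[
2hn+(n-1)(2h+4)+m\le n(k+1)+m=nk+d\le N/L
\]
nodes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
By \eqref{eq:pieces} and the AM--GM inequality, the range of $f$ lies in a union $S$ of at most $M=((W+n)^n/n!)^L$ affine subspaces of dimension $n$.

\citet{Ball} proved that every central section of the unit cube of codimension $m$ has volume at most $2^{m/2}$. By the Brunn--Minkowski inequality, parallel sections are no larger. Integrating over the normal directions, the points of the cube within distance $r$ of one subspace have volume at most $\omega_m(\sqrt2\,r)^m$, where $\omega_m$ is the volume of the unit ball of $\R^m$. Put $r_0=(M\omega_m)^{-1/m}/\sqrt2$ and let $Y\sim U_d$. Then
\[
\cW(f\#\mu,U_d)\ge\mathbb{E}\operatorname{dist}(Y,S)\ge\int_0^{r_0}\bigl(1-(r/r_0)^m\bigr)\,dr=\frac{m}{m+1}\,r_0.
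\]
For $m=1$ this equals $1/(4\sqrt2M)$. For $m\ge2$, Stirling's bound gives $\omega_m\le(2\pi e/m)^{m/2}/\sqrt{\pi m}$, and $\sqrt{\pi m}\ge(1+1/m)^m$. So the right side is at least $\sqrt{m/(4\pi e)}\,M^{-1/m}$. Both $4\sqrt2$ and $\sqrt{4\pi e}$ are less than $6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pieces}}

We describe a single layer, and then show how such layers compose.

Fix integers $t\ge n$ and $q\ge1$. Choose affine functions $\ell_1,\dots,\ell_t$ on $\R^n$ in general position: any $n$ have independent gradients, and no $n+1$ have a common zero. For an $n$-element set $S\subseteq\{1,\dots,t\}$ and $j\in[q]^S$, define the \emph{marked point} $x_{S,j}$ by
\[
\ell_i(x_{S,j})=j_i+\tfrac12\qquad(i\in S).
\]
If we multiply all the $\ell_i$ by a constant tending to infinity, $x_{S,j}$ tends to the common zero of $(\ell_i)_{i\in S}$, where the other functions do not vanish. After such a scaling we may therefore assume
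\begin{equation}\label{eq:far}
|\ell_i(x_{S,j})|>q+1\qquad(i\notin S).
\end{equation}
In particular, the $\binom tn q^n$ marked points are distinct.

The \emph{slab layer} with parameters $(t,q)$ consists of the $t(q+3)$ nodes $\sigma(\ell_i-a)$, for integers $-1\le a\le q+1$. A \emph{profile} is a continuous function on $\R$ that is affine between consecutive integers and zero outside $(-1,q+1)$. Its values at $0,\dots,q$ may be chosen freely. For every profile $\psi$, each $\psi(\ell_i)$ is available from the slab layer.

Let $\psi$ be the profile with $\psi(a)=(-1)^a$ for $a=0,\dots,q$, let $v_i$ be the gradient of $\ell_i$, and define the \emph{folding map}
\[
g(x)=\sum_{i=1}^t\psi(\ell_i(x))\,v_i.
\]
By \eqref{eq:far}, in a neighborhood of $x_{S,j}$ we have
\begin{equation}\label{eq:local}
g(x)=J\,(x-x_{S,j}),\qquad J=-2\sum_{i\in S}(-1)^{j_i}v_iv_i^{\top}.
\end{equation}
The matrix $J$ is invertible because $(v_i)_{i\in S}$ is a basis.

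\begin{lemma}\label{lem:compose}
Let $g_1,\dots,g_L$ be folding maps with sets of marked points $X_1,\dots,X_L$. For $\lambda>0$, define $F_\lambda(u_0)=u_L$ by $u_l=\lambda g_l(u_{l-1})$. For all large $\lambda$ and every $\mathbf x=(x^1,\dots,x^L)\in X_1\times\dots\times X_L$, there is an invertible affine map $T_{\mathbf x}$ such that, for $y\in[-1,1]^n$, the input $u_0=T_{\mathbf x}(y)$ gives
\[
u_L=y,\qquad |u_{l-1}-x^l|=O(1/\lambda)\quad(1\le l\le L),
\]
uniformly in $\mathbf x$ and $y$.
\end{lemma}

\begin{proof}
Let $J_l$ be the matrix in \eqref{eq:local} for $g_l$ at $x^l$. Starting from $u_L=y$, define $u_{l-1}=x^l+\lambda^{-1}J_l^{-1}u_l$, and set $T_{\mathbf x}(y)=u_0$. There are finitely many $\mathbf x$, so these points are uniformly bounded for $\lambda\ge1$, and the estimate follows. For large $\lambda$, each $u_{l-1}$ lies where \eqref{eq:local} holds, so that $\lambda g_l(u_{l-1})=u_l$.
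\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pieces}]
Let layer $l$ be a slab layer with parameters $(t,\lfloor n_l/t\rfloor-3)$, padded with unused nodes. For large $\lambda$ the points $T_{\mathbf x}(0)$ are distinct, since the trajectory $u_0,\dots,u_{L-1}$ determines $\mathbf x$. Near $T_{\mathbf x}(0)$, the network $F_\lambda$ equals $T_{\mathbf x}^{-1}$. These invertible affine maps have different zeros, so they are distinct. They remain distinct after composition with a generic linear functional, which proves the count. For the asymptotic statement, take $t=\lfloor\sqrt{\min_l n_l}\rfloor$ and compare with \eqref{eq:pieces}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:best}}

\begin{proof}
\emph{Labels for one layer.} Consider a slab layer with parameters $(t,p^m)$, where $p$ is a positive integer. Put $s=\lfloor\binom tn^{1/m}\rfloor$ and $B=sp^n$. Choose a family $\mathcal S$ of $s^m$ of the sets $S$, and keep only the marked points with $S\in\mathcal S$. Fix bijections $c:\mathcal S\to[s]^m$ and $\iota:[p^m]\to[p]^m$.

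Let $\chi$ be the profile equal to $1$ on $[0,p^m]$. Let $\phi$ be the $\R^m$-valued profile with $\phi(0)=0$ and $\phi(a+1)=2\iota(a)-\phi(a)$ for $a\in[p^m]$, so that $\phi(a+\frac12)=\iota(a)$. For $S=\{i_1<\dots<i_n\}$, and with $\one$ the all-ones vector, define
\[
G_S=p^nc(S)+\sum_{r=1}^np^{r-1}\phi(\ell_{i_r}),\qquad
\Gamma=\sum_{S\in\mathcal S}\sigma\Bigl(G_S-B\sum_{i\in S}\bigl(1-\chi(\ell_i)\bigr)\one\Bigr).
\]
At a marked point $x_{S,j}$, every $\phi(\ell_i)$ lies in $[p]^m$, so every $G_{S'}$ lies in $[B]^m$. If $S'\ne S$, then \eqref{eq:far} gives some $i\in S'$ with $\chi(\ell_i)=0$, and the term of $S'$ vanishes. Thus
\[
\Gamma(x_{S,j})=p^nc(S)+\sum_{r=1}^np^{r-1}\iota(j_{i_r}).
\]
So $\Gamma$ is a continuous nonnegative function that maps the retained marked points bijectively onto $[B]^m$. Computing it takes at most $m\binom tn$ nodes in the following layer. If $t=n$, there is only one set $S$. In that case we use $G_S$ in place of $\Gamma$, and no following layer is needed.

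\emph{The parameters.} Fix $t>n$ so large that $s^m\ge(1-\eta/2)t^n/n!$, and put $H=m\binom tn+m$. Let $p$ and $\tilde p$ be the largest integers with
\[
t(p^m+3)+H\le W,\qquad n(\tilde p^m+3)+H\le W.
\]
Use parameters $(t,p^m)$ in the layers $l<L$, and $(n,\tilde p^m)$ in layer $L$. Write $\Gamma_l$ and $B_l$ for the resulting labels and grid sizes, and put $R=B_1\cdots B_L$. As $W\to\infty$, we have $p^m\sim W/t$ and $\tilde p^m\sim W/n$. So for $W\ge W_0(n,d,\eta)$,
\[
B_l^m>(1-\eta)\frac{W^n}{n!}\quad(l<L),\qquad B_L^m>(1-\eta)\frac{W^n}{n^n}.
\]
Since $n!/n^n\ge e^{-n}$, this gives
\begin{equation}\label{eq:R}
R^m>e^{-n}\left((1-\eta)\frac{W^n}{n!}\right)^L.
\end{equation}

\emph{The generator.} In the notation of Lemma \ref{lem:compose}, define
\[
Z=\sum_{l=1}^LB_1\cdots B_{l-1}\,\Gamma_l(u_{l-1}),\qquad
f(u_0)=\left(u_L,\ \frac{Z+\frac12\one}{R}\right).
\]
The $H$ spare nodes of each layer compute the label of the previous layer and carry the weighted sum of the earlier labels. So $f$ has $L$ layers of width at most $W$.

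Let $\mathbf x$ be a uniformly random sequence of retained marked points, let $y\sim U_n$ be independent of it, and let $\mu$ be the law of $T_{\mathbf x}(y)$. On this input $u_L=y$. The $\Gamma_l$ are continuous and do not depend on $\lambda$. Hence, as $\lambda\to\infty$, $Z$ converges uniformly to $\sum_lB_1\cdots B_{l-1}\Gamma_l(x^l)$, which is uniform on $[R]^m$ and independent of $y$.

Adding an independent uniform point of $[-\frac1{2R},\frac1{2R}]^m$ to the last $m$ coordinates of the limiting output yields exactly $U_d$. The mean squared length of this displacement is $m/(12R^2)$. Therefore $\cW(f\#\mu,U_d)\le\sqrt{m/12}/R+o(1)$ as $\lambda\to\infty$. Since \eqref{eq:R} is strict, a large $\lambda$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

Let $s,\ell\ge1$ be integers and put $w=2^s$. We use two known tools.
\begin{itemize}
\item \emph{Interpolation} \citep[Lemma 3.1]{YLW}. A continuous piecewise affine map $\R\to\R^3$ with at most $18w^2\ell$ breakpoints, constant on its two unbounded pieces, is computed by a network with $2\ell$ layers of width $18w+4$.

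\item \emph{Bit extraction.} For $s'\le s$, the first $s'$ binary digits of $u\in[0,1)$ are step functions with jumps at multiples $z$ of $2^{-s'}$. Replace each jump by a ramp on $[z-\delta,z]$. One layer of at most $2w$ nodes then gives these digits and the remainder $\{2^{s'}u\}$, exactly unless $u$ lies in some $(z-\delta,z)$. Iterating reads any fixed number of digits, $s$ per layer. For small $\delta$, the result is exact on any given finite set of dyadic rationals. On a uniform input, it is exact with probability tending to $1$ as $\delta\to0$.
\end{itemize}

\begin{proof}
Constants may depend on $d$. We build a network of width $O(w)$ and depth $O(\ell)$ with error $O((w^2\ell^2s)^{-1/d})$. Taking $w$ and $\ell$ comparable to small multiples of $W$ and $L$, and carrying the output through any remaining layers, then proves the theorem. Let $J$ be the largest integer with $T:=2^{Jd}\le w^2\ell^2s$. Note that $Jd=O(s\ell)$.

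\emph{Rounding the target.} For $c\in[T]$, deal the $Jd$ binary digits of $c$ cyclically to $d$ coordinates, most significant first, to form the binary expansions of a point $y_c\in[0,1)^d$. Partition $[0,1]^d$ into the dyadic cubes $Q_c\ni y_c$ of side $2^{-J}$ with these lower corners. Every larger dyadic cube is a union of consecutive $Q_c$. Put
\[
a_c=\Bigl\lfloor T\sum_{c'\le c}\nu(Q_{c'})\Bigr\rfloor-\Bigl\lfloor T\sum_{c'<c}\nu(Q_{c'})\Bigr\rfloor,
\qquad \nu'=\frac1T\sum_ca_c\delta_{y_c}.
\]
By telescoping, $\sum_ca_c=T$, and $|\nu(Q)-\nu'(Q)|\le1/T$ for every dyadic cube $Q$ of side at least $2^{-J}$.

Let $\varphi$ be $1$-Lipschitz, and let $\varphi_j(x)$ be its value at the lower corner of the dyadic cube of side $2^{-j}$ containing $x$. Then $\varphi_0$ is constant. The difference $\varphi_j-\varphi_{j-1}$ is constant on each of $2^{jd}$ cubes and is bounded by $\sqrt d\,2^{-j}$. The remainder $\varphi-\varphi_J$ is bounded by $\sqrt d\,2^{-J}$ and vanishes on the support of $\nu'$. By Kantorovich duality, and since $d\ge2$,
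\[
\cW(\nu,\nu')\le\sqrt d\Bigl(2^{-J}+\frac1T\sum_{j=1}^J2^{j(d-1)}\Bigr)\le3\sqrt d\,2^{-J}.
\]

\emph{Sampling from $\nu'$.} Form the binary word $1^{a_0}0\,1^{a_1}0\cdots1^{a_{T-1}}0$, of length $2T$. Let $c(i)$ be the number of zeros before its $i$th one. If $i$ is uniform on $\{1,\dots,T\}$, then $y_{c(i)}\sim\nu'$. Cut the word into at most $2w^2\ell$ chunks of length $s\ell$, padding the last with zeros. On input $x$, the network runs four stages.
\begin{enumerate}
\item It reads $Jd$ digits of $x$ to obtain $i=\lfloor Tx\rfloor+1$.

\item Let $b_1\cdots b_{s\ell}$ be the chunk containing the $i$th one. Let $\alpha$ and $\beta$ be the numbers of symbols and of ones before this chunk, and let $\gamma=\sum_r b_r2^{-r}$. The triple $(\alpha,\beta,\gamma)$ is constant on each of at most $2w^2\ell$ runs of consecutive $i$. The network computes it by interpolation, with at most $4w^2\ell$ breakpoints.

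\item It computes
\[
c(i)=\alpha+1+\#\{1\le r\le s\ell:\ \beta+b_1+\dots+b_r<i\}-i
\]
in $\ell$ rounds. A round reads the next $s$ digits of $\gamma$ in one layer. In a second layer it evaluates the corresponding $s$ indicators, using that $\sigma(i-a)-\sigma(i-a-1)$ is the indicator of $a<i$ for integers $a$. The running digit sum and the running count are carried forward.

\item It reads the $Jd$ digits of $c(i)/T$, accumulates $y_{c(i)}$, which is linear in them, and clips the result to $[0,1]^d$.
\end{enumerate}
Each stage has depth $O(\ell)$ and width $O(w)$, including the $O(1)$ carried values. For small $\delta$, only the first stage can fail, and it does so with probability tending to $0$. The output always lies in the cube, so a small $\delta$ gives
\[
\cW(f\#U_1,\nu)\le4\sqrt d\,2^{-J}\le8\sqrt d\,(w^2\ell^2s)^{-1/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:alllower}}

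Following the outline of \citet{HPWL}, we show that accurate generators for many separated targets must behave differently on one finite sample. We then count behaviors layer by layer, as in \citet{BHLM}.

\begin{proof}
\emph{Separated targets.} Let $K\ge4$ be even and put $T=K^d$. The tests $y_a>j/K$, for $1\le a\le d$ and $1\le j<K$, partition $\R^d$ into $T$ cells. Each cell contains the center of one grid cube of $[0,1]^d$, at distance at least $1/(2K)$ from all other cells. Group these centers into pairs. A word $\omega\in\{0,1\}^{T/2}$ selects one center from each pair; let $\nu_\omega$ be uniform on the selected centers. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsy}, there is a set $\Omega$ of at least $2^{T/16}$ words at pairwise Hamming distance at least $T/16$. Their targets are at pairwise total variation distance at least $1/8$.

\emph{A common sample.} Suppose that each $\omega\in\Omega$ has a network $f_\omega$ with $\cW(f_\omega\#\mu,\nu_\omega)\le1/(80K)$. By Markov's inequality, the cell probabilities of $f_\omega\#\mu$ and $\nu_\omega$ are within $1/40$ in total variation.

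Draw $M=1600T$ independent points $x_1,\dots,x_M$ from $\mu$. Fix $\omega$ and a union of cells. By Hoeffding's inequality, the fraction of the points $f_\omega(x_i)$ in this union exceeds its mean by more than $1/40$ with probability at most $e^{-2T}$. There are at most $4^T$ such choices, and $4^Te^{-2T}<1$. So there is one sample on which, for every $\omega$, the empirical cell frequencies of $f_\omega$ are within $1/20$ of those of $\nu_\omega$ in total variation. Since $2/20<1/8$, distinct words give distinct assignments of the sample points to cells.

\emph{Counting assignments.} Pad all layers to width $W$. Since $n\le WL$, the network has $P=O(W^2L)$ parameters, with constants depending on $d$. We use the following bound \citep[Theorem 8.3]{AB}: for $V\ge P$ polynomials of degree at most $D$ in $P$ variables, the list recording which of them are positive takes at most $2(2eVD/P)^P$ values.

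Fix the activation patterns of the first $l-1$ layers on the whole sample. The inputs to layer $l$ are then $MW$ polynomials of degree at most $l$ in the parameters. Once all $L$ layers are fixed, the cell assignments are decided by at most $MdK$ polynomials of degree at most $L+1$. Applying the bound $L+1$ times, with $V=M(W+dK)+P$, gives
\[
2^{T/16}\le\Bigl(2\bigl(2eV(L+1)\bigr)^P\Bigr)^{L+1},
\qquad\text{and so}\qquad T\le C_1W^2L^2\log(TWL)
\]
for some $C_1=C_1(d)$.

Now let $K$ be the least even integer $K\ge4$ with $K^d\ge C_2W^2L^2\log(WL)$, where $C_2\ge1$. Then $T\le4^dC_2W^2L^2\log(WL)$, and the last display fails once $C_2=C_2(d)$ is large. Hence some $\nu_\omega$ is at distance more than $1/(80K)$ from every $f\#\mu$, which proves the theorem.
\end{proof}

\end{document}
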